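# A Cube-Root Lower Bound in the Concentrability Coefficient under Linear $Q^\pi$ Realizability, Tight at Horizon Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the cost of online reinforcement learning under exact linear $Q^\pi$ realizability depends on the concentrability $C$ of a reference policy. The Stochastic FPI algorithm of Xia, Qiu and Tong uses $\widetilde O(d^2H^7C/\varepsilon^3)$ episodes, where $d$ is the dimension, $H$ the horizon and $\varepsilon$ the accuracy. We prove that every learner needs
$$\widetilde\Omega\big(d\min\{C^{1/3},\sqrt d\}/\varepsilon\big)$$
episodes, already for $H=2$. This bound allows parameters of norm $d^2$ and a learner that sees features only at visited states. We also give an efficient algorithm that, for fixed $H$ and $\varepsilon$ and polynomially bounded parameters, uses $\widetilde O(d\,C^{1-(2/3)^{H-1}})$ episodes. At $H=2$, for fixed $\varepsilon$ and $C$ polynomial in $d$, it matches the lower bound up to logarithmic factors. In that regime deterministic transitions require only $\widetilde O(d)$ episodes. Under the original norm bound $\sqrt d\,H$, with a known state space and logarithmic horizon, we prove the weaker lower bound $\widetilde\Omega(d\min\{C^{1/5},d^{1/4}\}/\varepsilon)$.

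## 1 Introduction

Linear $Q^\pi$ realizability asks that the $Q$-function of each policy be linear in known features, and places no direct condition on the transitions. Ke et al. [2026] gave an efficient online algorithm for this setting when transitions are deterministic. Xia et al. [2026] handled stochastic transitions by giving the learner a reference policy $\pi_{\rm ref}$ whose visitation probabilities are at least $1/C$ times those of an optimal policy. Their bound is proportional to $d^2C$. They ask whether concentrability can be removed, and whether the gap to the deterministic case can be closed.

The ideal answer would be a bound linear in $d$ and logarithmic in $C$. The published lower bounds that we know of leave this possible. We rule it out, and at horizon two we find the correct exponent of $C$, which is $1/3$.

The obstacle is that a learner cannot tell which unfamiliar states matter. In our construction there are $q^3$ first actions, with features in about $q^2$ dimensions. One action leads to valuable states with certainty. By linearity the other actions also lead there, with probabilities of order $1/q$ that encode the good action. We add decoy states so that all of these actions reach an unfamiliar state with exactly the same probability, $2/q$. Decoys are indistinguishable from valuable states until about $q^2$ unfamiliar states have been seen. This takes about $q^3$ episodes, the same as trying every action.

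The algorithm turns this obstacle into an inequality. Let $v(s,a)$ be the probability of reaching an unfamiliar state, and let $u(s,a)$ be the normalized value that could be gained there. The function $u$ is linear but unobserved. The function $v$ is observed but not linear, and $0\le u\le v$. We design an online filter that discards a small part of the data and ensures $\mathbb E[vu^2]\lesssim\tau\,\mathbb E[u^2]$ on the rest, for a chosen threshold $\tau$. This controls the *third* moment of $u$. Changing measure to the optimal policy then costs $C^{1/3}$.

Theorem 1 gives the results for exact realizability, polynomially bounded parameters, and features revealed on visit. For each fixed $H\ge2$ and fixed accuracy, the best exponent of $C$ in a bound linear in $d$ lies between $1/3$ and $1-(2/3)^{H-1}$. At $H=2$ and polynomial $C$, the complexity is $\widetilde\Theta(d\min\{C^{1/3},\sqrt d\})$, against $\widetilde O(d)$ for deterministic transitions. Theorem 2 shows that a power of $C$ is needed even under the exact assumptions of Xia et al., once the horizon is logarithmic.

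## 2 Related Work

**Linear $Q^\pi$ realizability.** Weisz et al. [2023] proved that polynomially many online episodes suffice without a reference policy, and Mhammedi [2025] gave an oracle-efficient algorithm. Weisz et al. also showed that the model departs from a linear MDP through states where all actions have nearly equal value. Our decoys are such states. Tkachuk et al. [2024] and Zheng [2026] treat the offline problem under all-policy concentrability.

**Lower bounds.** For tabular fine-tuning, Xie et al. [2021] proved a bound of $\Omega(H^3|\mathcal S|\min\{C,|\mathcal A|\}/\varepsilon^2)$, which is at most linear in $d=|\mathcal S||\mathcal A|$. The $d^2/\varepsilon^2$ rate of linear bandits [Dani et al., 2008] uses exponentially many actions. Du et al. [2019] and Lattimore et al. [2020] hide one action among nearly orthogonal ones by means of misspecification. We borrow their geometry, in the polynomial form of Nisan and Wigderson [1994], and use decoys in place of misspecification. Foster et al. [2022] hide latent state types to prove offline lower bounds.

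**Algorithmic techniques.** Our outer loop is the optimistic natural policy gradient (NPG) method of Liu et al. [2023]. Updating the policy only at familiar states follows Agarwal et al. [2020], and the comparison policy in our analysis follows Yin et al. [2022]. The filter is related to barrier potentials [Batson et al., 2012] and to filtering in robust statistics [Diakonikolas et al., 2016]. We have not seen the third-moment argument elsewhere.

## 3 Preliminaries

### 3.1 Markov Decision Processes

We consider finite MDPs with stages $\mathcal S_1,\dots,\mathcal S_H$, a random initial state, and rewards in $[0,1]$. Policies are Markov and may be randomized. Let $J(\pi)=\mathbb E\,V^\pi(s_1)$, and let $\pi^*$ be a deterministic optimal policy. We write $z=(s,a)$ and $F(s,\pi)=\sum_a\pi(a|s)F(s,a)$. The law of $(s_h,a_h)$ under $\pi$ is $\mathbb P_h^\pi$.

When a construction lists only some actions at a state, the remaining actions are copies of a listed one, and neither $\pi^*$ nor $\pi_{\rm ref}$ uses them.

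We use the performance difference lemma [Kakade and Langford, 2002]:
$$J(\pi^*)-J(\pi)=\sum_{h}\mathbb E_{\pi^*}\big[Q^\pi(s_h,\pi^*)-V^\pi(s_h)\big].$$

### 3.2 Learners

A learner knows the parameters of the problem and can evaluate $\pi_{\rm ref}(\cdot|s)$. At each visited state it sees the state and the features of all its actions. It is not given a list of the states. It may act adaptively, has no computational limit, and finally returns a policy $\hat\pi$.

Let $N(d,H,C,W,\varepsilon)$ be the least number of episodes with which some learner achieves $J(\pi^*)-J(\hat\pi)\le\varepsilon$ with probability at least $2/3$, on every instance that satisfies the assumptions below.

Xia et al. instead count the episodes whose policy is not $\varepsilon$-optimal. If that count is at most $N'$ with probability $5/6$, then returning a random one of the first $6N'$ policies shows $N\le6N'$. Our lower bounds therefore apply to their count too.

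### 3.3 Assumptions

**Assumption 1 (Exact realizability).** For each policy $\pi$ and stage $h$, there is $\theta_h^\pi\in\mathbb R^d$ with $Q^\pi(z)=\langle\phi(z),\theta^\pi_h\rangle$ for all $z$ at stage $h$.

**Assumption 2 (Radius).** $\|\phi(z)\|_2\le1$ and $\|\theta_h^\pi\|_2\le W$, where $W\ge1$.

**Assumption 3 (Concentrability).** $\mathbb P_h^{\pi^*}\le C\,\mathbb P_h^{\pi_{\rm ref}}$ for every $h$.

It is enough to impose Assumptions 1 and 2 for deterministic policies, since randomized ones are mixtures of them.

Xia et al. take $W=\sqrt d\,H$. Their analysis uses $W$ only in the ridge term, where regularization $W^{-2}$ makes its effect logarithmic, and their episode count does not use a list of states. Weisz et al. [2023] likewise reveal features on visit and depend on $W$ logarithmically.

## 4 Construction and Algorithm

### 4.1 The Hard Block

Fix a prime $q\ge5$. Let $\mathcal P$ be the set of the $q^3$ polynomials over $\mathbb F_q$ of degree at most two. Let $\psi_f\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator of the graph of $f$. Then $\|\psi_f\|_2=1$, and $0\le\langle\psi_f,\psi_{f'}\rangle\le2/q$ for $f\ne f'$. Set
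$$D=2q^2,\qquad R=16q^2,\qquad L=\lceil\log_2(16q^2)\rceil,\qquad k=LD+2 .$$

The block has two independent secrets: a uniform $f^*\in\mathcal P$, and a uniform table $\xi\in[R]^{L\times D}$. Put $u(f)=\langle\psi_f,\psi_{f^*}\rangle$.

**Stage two.** There is a sink with reward $1/2$. The other states are the pairs $(g,c)$ with $g\in[D]^L$ and
$$c=\sum_{l=1}^L\xi_{l,g_l}+y,\qquad y\in\{-1,0,1\}.$$
Such a state is a *decoy* if $y=0$ and is *live* otherwise. Its actions are $a=\pm1$, and its reward is Bernoulli with mean $(1+ay)/2$.

**Stage one.** There is one state, with action set $\mathcal P$ and zero reward. Action $f^*$ leads to a uniformly random live state. Any other $f$ leads to a uniformly random live state with probability $u(f)$, to a uniformly random decoy with probability $2/q-u(f)$, and to the sink otherwise.

**Features.** Padding with zeros to dimension $k$, set
$$\phi(f)=\tfrac12(1,\psi_f),\qquad \phi((g,c),a)=\tfrac12\Big(1,\ \frac aL\sum_l e_{l,g_l},\ \frac{ac}{LR+1}\Big),\qquad\phi(\text{sink})=\tfrac12(1,0,0).$$
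The reference policy is uniform over the listed actions.

### 4.2 Filtered NPG

The algorithm has an accuracy parameter $\zeta\le1/2$, a batch size $n$, and thresholds $\tau_1,\dots,\tau_{H-1}\in(0,1]$.

**Algorithm 1** Filtered NPG

Set $\bar\pi_1=\pi_{\rm ref}$, $T=\lceil2\zeta^{-2}\log C\rceil$ and $\eta=\zeta/(2H)$. For $t=1,\dots,T$:

1. Let $\pi_t=(1-\zeta)\bar\pi_t+\zeta\pi_{\rm ref}$.
2. For $h=H,\dots,1$, do the following.
   - *Regression.* Run $\pi_t$ for $n$ episodes, recording the stage-$h$ features $\phi_i$ and the returns $Y_i$ from stage $h$. With $\Sigma=W^{-2}I+\sum_i\phi_i\phi_i^\top$, set
     $$\hat Q(z)=\mathrm{clip}_{[0,H]}\Big\langle\phi(z),\Sigma^{-1}\sum_i\phi_iY_i\Big\rangle,\qquad b(z)=\min\big\{1,(1+\sqrt{\log n})\|\phi(z)\|_{\Sigma^{-1}}\big\}.$$
   - *Filter.* If $h=H$, set $\omega\equiv1$. Otherwise run $\pi_t$ for $n$ new episodes. Let $z_i$ be the stage-$h$ pair of episode $i$, and let $y_i$ indicate whether it visits $\mathcal B_{h+1}\cup\dots\cup\mathcal B_H$. Starting from $M_1=I/(4W^2n)$, set
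     $$\omega_i(z)=\frac1{1+2\|\phi(z)\|^2_{M_i^{-1}}},\qquad M_{i+1}=M_i+(\tau_h-y_i)\,\omega_i(z_i)\,\phi(z_i)\phi(z_i)^\top,$$
     and let $\omega=\frac1n\sum_{i=1}^n\omega_i$.
   - *Critic.* Set $w=b+1-\omega$. The unfamiliar states are $\mathcal B_h=\{s\in\mathcal S_h:w(s,\pi_t)>\zeta\}$. Set $G_t(s,a)=0$ for $s\in\mathcal B_h$, and $G_t(s,a)=\hat Q(s,a)+Hw(s,a)$ for the other $s\in\mathcal S_h$.
3. Let $\bar\pi_{t+1}(a|s)\propto\bar\pi_t(a|s)\exp(\eta G_t(s,a))$.

Return $\pi_t$ for a uniformly random $t\in[T]$.

The algorithm uses at most $2HnT$ episodes. Policies and the sets $\mathcal B_h$ are evaluated only at visited states, from the stored matrices. The running time is therefore polynomial in $n,T,H,d$ and $|\mathcal A|$.

## 5 Analysis

Lemmas 1–3 prove the lower bound, and Lemmas 4–7 analyze Algorithm 1. From Lemma 4 on, we assume $n\ge2\zeta^{-3}$ and fix a number $\iota\ge4\log(Wn)$.

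### 5.1 Validity of the Block

**Lemma 1.** *The block satisfies Assumption 1 with $\|\phi\|_2\le1$ and $\|\theta_h^\pi\|_\infty\le8k$. It satisfies Assumption 3 with $C=q^3$. The $Q^*$-value of $f^*$ exceeds that of every other first action by at least $1/4$.*

*Proof.* The bound on $\phi$ follows from $0\le c\le LR+1$. At stage two, the parameter $(1,-L\xi,LR+1)$ gives the value $\frac12+\frac{ay}2$ at $((g,c),a)$ and $\frac12$ at the sink. Its entries are at most $LR+1\le8k$ in magnitude.

Let $\frac12+\Delta^\pi$ be the mean of $V^\pi$ over live states, so that $|\Delta^\pi|\le\frac12$. Decoys and the sink have value $\frac12$ under every policy. Hence $Q^\pi(f)=\frac12+u(f)\Delta^\pi$ for all $f$, including $f^*$. This is linear, with parameter $(1,2\Delta^\pi\psi_{f^*})$. In particular $Q^*(f^*)=1$, and $Q^*(f)\le\frac12+\frac1q\le\frac34$ for $f\neq f^*$.

The visitation ratio at stage one is $q^3$. The average of $u$ over $\mathcal P$ is $1/q$, so the ratio at stage two is $2q$. □

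### 5.2 The Hiding Lemma

**Lemma 2.** *A learner that plays $n\le q^3/32$ episodes in the block and then names a first action names $f^*$ with probability at most $1/4$.*

*Proof.* By conditioning on its randomness, we may take the learner to be deterministic. Let $E$ be the event that $f^*$ is played or named.

Let process B be the block modified so that $f^*$ behaves like an ordinary action with $u=0$. It agrees with the real process until $f^*$ is played, so $E$ has the same probability in both. In B, each episode avoids the sink with probability $2/q$, whatever the action. Call such an episode an *entry*.

Draw in advance the entry indicators and the index vectors $g^1,\dots,g^{q^2}$ of the first $q^2$ entries. These are independent of the secrets. Let $\mathcal G$ be the event that there are at most $q^2$ entries and that each $g^i$ has a position at which it differs from all the other vectors. A given position of $g^i$ fails to do so with probability at most $q^2/D=1/2$, independently across positions. Markov's inequality and a union bound give
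$$\mathbb P(\mathcal G^c)\le\frac{2n/q}{q^2}+q^22^{-L}\le\frac18 .$$

Condition on an outcome in $\mathcal G$. Entry $i$ then uses a cell $\xi^i$ of the table that no other entry uses. Condition also on all the remaining cells and on $f^*$. At entry $i$, the learner sees $c=\text{constant}+\xi^i+y$. Here $\xi^i$ is uniform on $[R]$ and independent of $y$ and of the past. Since $|y|\le1$, the law of $(c,y)$ is within total variation $1/R$ of the law of $(c-y,y)$.

Let process C display $c-y$, with the corresponding features, in place of $c$, and keep the same reward rule. Coupling entry by entry, the transcripts of B and C are within total variation $q^2/R=1/16$.

In C, the type $y$ affects only the reward. Given everything seen before that reward, $y$ is symmetric about zero. The reward is therefore a fair coin, and the law of the transcript does not depend on $f^*$. Averaging over $f^*$, the event $E$ has probability at most $(n+1)/q^3\le1/16$ in C. The three terms sum to $1/4$. □

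### 5.3 From One Block to Many

**Lemma 3.** *Consider a random MDP with one initial state, a fixed reference policy, concentrability at most $C$, and dimension $k\le d$. Suppose it satisfies Assumption 1 with $\|\phi\|_2\le1$ and $\|\theta_h^\pi\|_\infty\le B$. Suppose one first action is better than all others by $1/4$, and no learner with $n$ episodes names it with probability above $1/4$. If $\varepsilon\le1/16$, $W\ge B\sqrt d$, and $H$ is at least the horizon of this MDP, then*
$$N(d,H,C,W,\varepsilon)\ge\frac{n\lfloor d/k\rfloor}{128\,\varepsilon}.$$

*Proof.* Take $K=\lfloor d/k\rfloor$ independent copies, on disjoint feature coordinates. Start in each copy with probability $16\varepsilon/K$. Otherwise start in an idle chain with zero features and rewards, which also pads the horizon to $H$. Assumptions 1–3 hold.

Suppose a learner uses at most $nK/(128\varepsilon)$ episodes. It visits copy $j$ more than $n$ times with probability at most $1/8$. A learner for copy $j$ alone can simulate everything else, and give up if a further visit is needed. So the returned policy takes the best first action in copy $j$ with expected probability at most $1/4+1/8$.

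By Markov's inequality, with probability at least $1/2$ the average over $j$ of these probabilities is below $3/4$. The suboptimality then exceeds $16\varepsilon\cdot\frac14\cdot\frac14=\varepsilon$. Hence the learner fails with probability at least $1/2$ on some fixed instance. □

### 5.4 Regression Error

Fix a round $t$ and condition on the earlier rounds. Write $\pi=\pi_t$, and let $\rho=\mathbb P_h^\pi$. An unsubscripted $\mathbb E$ averages over the data.

**Lemma 4.** *Let $e(z)=\big(|\hat Q(z)-Q^\pi(z)|-Hb(z)\big)_+$. Then $\mathbb E\,e(z)\le H\zeta$ for each $z$, and $\mathbb E\,\mathbb E_\rho[b^2]\le2d\iota/n$.*

*Proof.* Put $\ell=\|\phi(z)\|^2_{\Sigma^{-1}}$ and condition on the $\phi_i$. Before clipping, the error is a ridge bias of magnitude at most $\sqrt\ell$, plus a weighted sum of the independent centered returns. The squared weights sum to at most $\ell$. By Hoeffding's inequality, the sum exceeds $H\sqrt{\ell\log n}$ in magnitude with probability at most $2/n^2$. Outside that event $e(z)=0$, and $e\le H$ always. This proves the first claim.

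Now add an independent $z\sim\rho$ to the sample. Its leverage in the enlarged sample is $\ell/(1+\ell)$. The $n+1$ leverages are exchangeable and sum to at most $d$. The second claim follows from $b^2\le\iota\min\{1,\ell\}\le2\iota\,\ell/(1+\ell)$. □

### 5.5 The Filter Lemma

**Lemma 5.** *Run the filter with threshold $\tau\in(0,1]$ on i.i.d. pairs $(z_i,y_i)$, where $z_i\sim\rho$ and $y_i\in\{0,1\}$ has conditional mean $v(z_i)$. Let $\bar v=\mathbb E_\rho v$. Let $u=\langle\phi,\theta\rangle$ be fixed, with $\|\theta\|_2\le2W$ and $0\le u\le v\le1$. Then every $M_i$ is positive definite, and the following hold.*

1. $\mathbb E\,\mathbb E_\rho[1-\omega]\le\frac4\tau\big(d\iota/n+\bar v\big)$.
2. *For every distribution $\nu\le C'\rho$, we have* $\mathbb E\,\mathbb E_\nu[\omega u^3]\le\min\{C',n\}\,\tau^2\bar v+2/n$.
3. *If $\tau=1$ and $v$ takes values in $\{0,1\}$, then $\omega u^2\le1/n$ everywhere, almost surely.*

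*Proof.* Let
$$\delta_i=\omega_i(z_i)\|\phi(z_i)\|^2_{M_i^{-1}}=\frac{1-\omega_i(z_i)}2<\frac12 .$$
Then $M_{i+1}\succeq(1-\delta_i)M_i\succ0$. The matrix determinant lemma gives
$$\log\frac{\det M_{i+1}}{\det M_i}=\log\big(1+(\tau-y_i)\delta_i\big)\ge\frac{\tau\delta_i}2-y_i .$$
For $y_i=0$ the inequality is $\log(1+x)\ge x/2$ on $[0,1]$. For $y_i=1$ it follows from $-\log2\ge-3/4$.

The left sides sum to at most $d\log(1+4W^2n^2)\le d\iota$. Therefore
$$\frac\tau4\sum_i\big(1-\omega_i(z_i)\big)\le d\iota+\sum_iy_i .$$
Since $z_i$ is independent of the function $\omega_i$, taking expectations proves claim 1.

Because $\theta^\top M_1\theta\le1/n$, for every $i\le n+1$ we have
$$0\le\theta^\top M_i\theta\le\frac1n+\sum_{j<i}(\tau-y_j)\,\omega_j(z_j)\,u(z_j)^2. \tag{1}$$
Define $S_r=\mathbb E\sum_j\omega_j(z_j)u(z_j)^r$. Take expectations in (1) at $i=n+1$. The weight $\omega_j(z_j)$ is determined before $y_j$ is seen, and $v\ge u$. This yields
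$$S_3\le1/n+\tau S_2 .$$
The inequality $2\tau u^2\le u^3+\tau^2u$ gives $2\tau S_2\le S_3+n\tau^2\bar v$. Combining the two,
$$\tau S_2\le1/n+n\tau^2\bar v,\qquad S_3\le2/n+n\tau^2\bar v. \tag{2}$$
Since $\mathbb E\,\mathbb E_\rho[\omega u^3]=S_3/n$, this proves claim 2 when $C'\le n$.

For any $z$, Cauchy–Schwarz gives
$$\omega_i(z)u(z)^2\le\omega_i(z)\|\phi(z)\|^2_{M_i^{-1}}\,\theta^\top M_i\theta\le\tfrac12\theta^\top M_i\theta. \tag{3}$$
By (1) and (2), $\mathbb E\,\theta^\top M_i\theta\le1/n+\tau S_2\le2/n+n\tau^2\bar v$. As $u^3\le u^2$, this proves claim 2 when $C'>n$.

Under the hypotheses of claim 3, every summand in (1) vanishes. Indeed, either $y_j=1=\tau$, or $v(z_j)=0$ and so $u(z_j)=0$. Claim 3 follows from (3). □

### 5.6 The Mass of Unfamiliar States

**Lemma 6.** *Let $p_H\ge8d\iota/(n\zeta^2)$, and define $p_h=11p_{h+1}/(\zeta\tau_h)$ for $h<H$. In each round, the expected probability that $\pi_t$ visits $\mathcal B_h\cup\dots\cup\mathcal B_H$ is at most $p_h$.*

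*Proof.* If $s\in\mathcal B_h$, then $b(s,\pi)>\zeta/2$ or $(1-\omega)(s,\pi)>\zeta/2$. By the inequalities of Markov and Jensen, the probability of visiting $\mathcal B_h$ is at most
$$4\zeta^{-2}\,\mathbb E_\rho[b^2]+2\zeta^{-1}\,\mathbb E_\rho[1-\omega].$$
The first term has expectation at most $p_H$ by Lemma 4. The second term is zero for $h=H$.

For $h<H$, apply Lemma 5(1) conditionally on the later sets, and use induction. The expected probability of visiting the union is at most
$$p_{h+1}+p_H+\frac8{\zeta\tau_h}\Big(\frac{d\iota}n+p_{h+1}\Big)\le\frac{11p_{h+1}}{\zeta\tau_h}.\qquad\square$$

### 5.7 Near-Optimality of the Output

In each round, define a comparison policy $\tilde\pi$ backwards from stage $H$. It equals $\pi$ outside the sets $\mathcal B_h$, and it is greedy with respect to $Q^{\tilde\pi}$ on them. At stage $h$, let
$$u=(Q^{\tilde\pi}-Q^\pi)/H,\qquad v(z)=\mathbb P^\pi\big[\text{visit }\mathcal B_{h+1}\cup\dots\cup\mathcal B_H\mid(s_h,a_h)=z\big].$$

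Backward induction gives $Q^{\tilde\pi}\ge Q^\pi$. The two policies agree until an unfamiliar state is visited, so $0\le u\le v$. By Assumptions 1 and 2, $u$ is linear with a parameter of norm at most $2W$. It depends only on sets that were fixed before the stage-$h$ data were drawn. Lemma 5 therefore applies conditionally on those sets. At stage $H$ we have $u=0$.

**Lemma 7.** *Suppose $p_1\le\zeta$, and $\mathbb E\,\mathbb E_{\pi^*}[(\omega u)(s_h,a_h)]\le2\zeta$ in every round and at every stage. Then the output satisfies $\mathbb E[J(\pi^*)-J(\hat\pi)]\le12H^2\zeta$.*

*Proof.* Fix a round, and write $G=G_t\in[0,3H]$. At a state $s\notin\mathcal B_h$, the bound $u\le1-\omega+\omega u$ gives
$$G-2Hw-e\ \le\ Q^\pi\ \le\ Q^{\tilde\pi}\ \le\ G+e+H\omega u .$$
At such a state $\tilde\pi=\pi$ and $w(s,\pi)\le\zeta$. Also $G(s,\pi)\ge G(s,\bar\pi_t)-3H\zeta$. Hence
$$Q^{\tilde\pi}(s,\pi^*)-V^{\tilde\pi}(s)\le G(s,\pi^*)-G(s,\bar\pi_t)+5H\zeta+e(s,\pi)+(e+H\omega u)(s,\pi^*).$$
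This also holds for $s\in\mathcal B_h$, where the left side is nonpositive and $G=0$.

Apply the performance difference lemma to $\tilde\pi$, together with Lemma 4 and the hypothesis. Lemma 6 gives $\mathbb E[J(\tilde\pi)-J(\pi)]\le Hp_1$. We obtain
$$\mathbb E[J(\pi^*)-J(\pi_t)]\le\sum_h\mathbb E\,\mathbb E_{\pi^*}\big[G_t(s_h,\pi^*)-G_t(s_h,\bar\pi_t)\big]+10H^2\zeta .$$

For gains in $[0,3H]$, the regret bound for exponential weights [Cesa-Bianchi and Lugosi, 2006, Chapter 2] states that, at each $s$,
$$\sum_t\big[G_t(s,\pi^*)-G_t(s,\bar\pi_t)\big]\le\frac1\eta\log\frac1{\pi_{\rm ref}(\pi^*(s)|s)}+\frac{9\eta TH^2}8 .$$
Assumption 3 gives
$$\frac1{\pi_{\rm ref}(\pi^*(s)|s)}\le C\,\frac{\mathbb P^{\pi_{\rm ref}}[s_h=s]}{\mathbb P^{\pi^*}[s_h=s]} .$$
By Jensen's inequality, the logarithm has mean at most $\log C$ under $\pi^*$. With our choice of $\eta$ and $T$, the regret per round is at most $2H\zeta$ at each stage. Averaging over $t$ completes the proof. □

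### 5.8 Main Theorem

**Theorem 1.** *Consider the model of Section 3, with $H\ge2$ and $\varepsilon\le1/16$. There are absolute constants $c_0,c_1>0$, and a constant $c_H$ depending only on $H$, such that the following hold.*

**(a)** *If $d,C\ge c_0$ and $W\ge d^2$, then with $\Gamma=\min\{C,d^{3/2}\}$,*
$$N(d,H,C,W,\varepsilon)\ge\frac{c_1\,d\,\Gamma^{1/3}}{\varepsilon\log^{3/2}\Gamma}.$$

**(b)** *If $d,C\ge2$, then with $\gamma=(3/2)^{H-1}$, Algorithm 1 achieves*
$$N(d,H,C,W,\varepsilon)\le d\,\min\{C,d^\gamma\}^{1-1/\gamma}\,\log C\,\Big(\frac{\log(dW)}\varepsilon\Big)^{c_H}.$$

**(c)** *If $d,C\ge2$, $H=2$ and the transitions are deterministic, then $O\big(d\log C\,\log(dW/\varepsilon)/\varepsilon^6\big)$ episodes suffice.*

*In particular, let $H=2$, let $\varepsilon$ be fixed, and let $C\ge c_0$ and $W\ge d^2$ be at most polynomial in $d$. Then $N=\widetilde\Theta\big(d\min\{C^{1/3},\sqrt d\}\big)$.*

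*Proof.* *Part (a).* Let $q$ be the largest prime with $q^3\le C$ and $k\le d$. It is at least $5$ when $c_0$ is large. Since $k=\Theta(q^2\log q)$, Bertrand's postulate gives $q=\Omega(\Gamma^{1/3}/\sqrt{\log\Gamma})$, and also $q\le\Gamma^{1/3}$.

Apply Lemma 3 with $n=\lfloor q^3/32\rfloor$ and $B=8k$, using Lemmas 1 and 2. The radius condition holds because $8k\sqrt d\le d^2$ for $d\ge64$. The resulting bound is $\Omega(dq/(\varepsilon\log q))$.

*Part (b).* Take $\zeta=\varepsilon/(36H^2)$. By Markov's inequality, it suffices to verify the hypotheses of Lemma 7. Set
$$\Lambda=121\zeta^{-5},\quad X=\min\big\{(C\zeta^{-H})^{1/\gamma},\,16d\iota\zeta^{-2}\big\},\quad\bar C=\frac{(\Lambda X)^\gamma}\zeta,\quad n=\Big\lceil\frac{8d\iota\bar C}{X\zeta^2}\Big\rceil .$$
Then $X\ge1$, and $2\zeta^{-3}\le n\le(d\iota/\zeta)^{O_H(1)}$. So $\iota\ge4\log(Wn)$ holds when $\iota$ is a large enough $H$-dependent multiple of $\log(dW/\zeta)$.

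Moreover $\bar C\ge\min\{C\zeta^{-H},n\}$. If the first term attains the minimum in $X$, then $\bar C\ge X^\gamma=C\zeta^{-H}$. Otherwise $n=\lceil\bar C/2\rceil\le\bar C$.

Define $x_H=X$ and $\Lambda x_h=(\Lambda x_{h+1})^{3/2}$, and let
$$\tau_h=\sqrt{\zeta^3/x_{h+1}}\le1,\qquad p_h=x_h/\bar C .$$
These numbers satisfy the conditions of Lemma 6. Since $\Lambda x_1=(\Lambda X)^\gamma$, we have $p_1=\zeta/\Lambda\le\zeta$.

Because $\pi_t\ge\zeta\pi_{\rm ref}$, Assumption 3 gives $\mathbb P_h^{\pi^*}\le C\zeta^{-H}\rho$. Lemma 6 gives $\mathbb E\,\bar v\le p_{h+1}$. Hence Lemma 5(2) yields, at each stage $h<H$,
$$\mathbb E\,\mathbb E_{\pi^*}[\omega u^3]\le\bar C\tau_h^2p_{h+1}+2/n\le2\zeta^3 .$$
Since $(\omega u)^3\le\omega u^3$, Jensen's inequality gives $\mathbb E\,\mathbb E_{\pi^*}[\omega u]\le2\zeta$, as required.

The number of episodes is at most $2HnT=dX^{\gamma-1}\log C\,(\iota/\zeta)^{O_H(1)}$. Finally, $X\le\min\{C^{1/\gamma},d\}\,(\iota/\zeta)^{O_H(1)}$.

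*Part (c).* Keep $\zeta$. Take $\tau_1=1$ and $n=\lceil88d\iota\zeta^{-4}\rceil$, with $\iota$ a large multiple of $\log(dW/\zeta)$. Lemma 6 holds with $p_2=\zeta^2/11$ and $p_1=\zeta$. At stage one, $v$ takes values in $\{0,1\}$. Lemma 5(3) therefore gives $\omega u\le n^{-1/2}\le\zeta$, and Lemma 7 applies. □

### 5.9 The Original Radius

Theorem 1(a) uses a radius larger than $\sqrt d\,H$ and a hidden state space. Both can be avoided, at the cost of a smaller exponent and a longer horizon.

**Theorem 2.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $d,C\ge c_0$, $\Gamma=\min\{C,d^{5/4}\}$, $H\ge2+\log_2\Gamma$ and $\varepsilon\le1/16$. Then*
$$N(d,H,C,\sqrt d,\varepsilon)\ge\frac{c_1\,d\,\Gamma^{1/5}}{\varepsilon\log\Gamma},$$
*even if the learner is given the entire state space and feature map.*

*Proof.* *Construction.* Let $q$ be the largest prime with $4q^{5/2}\le C$ and $4q^2\le d$, so that $q=\Theta(\Gamma^{2/5})$. Keep any $A=\lfloor q^{5/2}\rfloor$ polynomials as first actions, and draw $f^*$ uniformly among them. Define $u(f)$ as in Section 4.1. Let $p=q^{-1/2}$, and now let $L=\lceil2\log_2q\rceil$.

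For each $(g,c)\in[q^2]\times\{\pm1\}$ there is a combination lock on stages $2,\dots,L+1$, with an independent uniform combination in $\{0,1\}^L$. A wrong bit leads to an absorbing sink. Draw independent uniform signs $\sigma_g$. Opening lock $(g,c)$ pays $1$ if $c=\sigma_g$, and all other rewards are zero.

Action $f$ draws a uniform $g$. It enters lock $(g,\sigma_g)$ with probability $(p+u(f))/2$, lock $(g,-\sigma_g)$ with probability $(p-u(f))_+/2$, and the sink otherwise. The reference policy is uniform.

*Validity.* Use the features $(1,\psi_f)/\sqrt2$ at stage one, one-hot features on (lock, bit) pairs afterwards, and zero at the sink. The states and features do not depend on the secrets.

At stage one, $Q^\pi(f)$ is $(p+u(f))/2$ times the mean value of a paying lock. So Assumption 1 holds with $k=4q^2$ and $B=1$. The action gap is at least $1/2-1/q\ge1/4$. The visitation ratio is $A$ at stage one, at most $2^{L+1}/p\le4q^{5/2}$ in the locks, and at most $4$ at the sink.

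*Hiding.* Let $\lambda=1/(16L)$ and $n=\lfloor\lambda q^{5/2}\rfloor$, so that $np\le\lambda q^2$. Let $E$ be the event that $f^*$ is played or named, or that some lock is opened. Process B replaces $u(f^*)$ by $0$ and withholds all rewards, which leaves the probability of $E$ unchanged. Process C also sets $u\equiv0$. In both, a lock is entered with probability $p$ whatever the action.

In C, the action $f^*$ is played or named with probability at most $(n+1)/A$. The schedule of lock visits is independent of the actions and the combinations. For a given lock, let $Z$ count the positions whose first attempt is wrong, using fresh coins for positions never tried. Then $Z\sim\mathrm{Bin}(L,1/2)$, independently of the schedule. A visit preceded by $U$ visits to the same lock opens it only if $Z\le U$. Since $U$ is binomial with mean at most $\lambda/2$,
$$\mathbb P[Z\le U]\le\mathbb E\,L^{U-Z}\le e^{\lambda L/2}\Big(\frac{1+1/L}2\Big)^L\le\frac3{q^2}.$$
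So some lock is opened in C with probability at most $3\lambda$.

Now fix $f^*$ and the combinations. The transcripts of B and C differ only in the law of the signs $c$. In B, an entry has $\mathbb E[c\mid\sigma_g]=\beta\sigma_g$, where $\beta=u(f)/p\le\beta_0:=2q^{-1/2}$. After $U$ earlier entries with the same $g$, the posterior mean of $\sigma_g$ is $\tanh(\sum_ic_i\operatorname{artanh}\beta_i)$. By subadditivity of $\tanh$, its magnitude is at most $U\beta_0$.

The next sign thus has mean at most $U\beta_0^2$ in magnitude, and contributes at most $U^2\beta_0^4$ to the KL divergence. Here $U$ is binomial with mean at most $\lambda$, so $\mathbb E\,U^2\le2\lambda$. The chain rule gives
$$\mathrm{KL}(\mathrm B\,\|\,\mathrm C)\le np\cdot2\lambda\beta_0^4\le32\lambda^2 .$$
By Pinsker's inequality, $\mathbb P(E)\le(n+1)/A+3\lambda+4\lambda\le1/4$. Lemma 3 now gives $N=\Omega(d\sqrt q/(\varepsilon L))$. □

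## 6 Comparison and Discussion

**Table 1:** Episode bounds under linear $Q^\pi$ realizability. The rows for Theorem 1 assume exact realizability, polynomial $W$ and features revealed on visit. Factors of $\log C$ are suppressed.

| Result | Episodes | Notes |
|---|---|---|
| Weisz et al. [2023] | $\widetilde O(d^7H^{11}/\varepsilon^2)$ | No reference policy; inefficient |
| Xia et al. [2026] | $\widetilde O(d^2H^7C/\varepsilon^3)$ | Efficient |
| Theorem 1(a) | $\widetilde\Omega(d\min\{C^{1/3},\sqrt d\}/\varepsilon)$ | $H\ge2$, $W\ge d^2$ |
| Theorem 1(b) | $\widetilde O(d\min\{C^{1/3},\sqrt d\})$ | $H=2$, fixed $\varepsilon$ |
| Theorem 1(b) | $\widetilde O(d\,C^{1-(2/3)^{H-1}})$ | Fixed $H$ and $\varepsilon$ |
| Theorem 1(c) | $\widetilde O(d)$ | Deterministic, $H=2$, fixed $\varepsilon$ |
| Theorem 2 | $\widetilde\Omega(d\min\{C^{1/5},d^{1/4}\}/\varepsilon)$ | $W=\sqrt d$, logarithmic $H$ |

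**How far $d^2C$ can be improved.** Fix $H=2$ and $\varepsilon$, and work in the regime of the last statement of Theorem 1. A bound $\widetilde O(d^aC^b)$ with $b\ge0$ is attainable exactly when $a\ge1$ and $a+3b/2\ge3/2$. Necessity follows by taking $C$ constant and then $C=d^{3/2}$. Sufficiency follows from part (b). In particular, reducing the dependence on $C$ to a logarithm costs exactly a factor $\sqrt d$, up to logarithms.

**The role of stochastic transitions.** In the same regime, parts (a) and (c) separate the optimal stochastic and deterministic rates by a factor $\min\{C^{1/3},\sqrt d\}$. With deterministic transitions, an action that avoids unfamiliar states has $u=0$. With stochastic transitions, many actions can share a small probability of reaching them, and decoys can conceal the information in it.

**Open problems.** For $H\ge3$ our bounds do not match. At $H=3$, for example, the exponent of $C$ lies between $1/3$ and $5/9$. We also do not determine the exponent for $W=\sqrt d\,H$. Algorithm 1 needs exact realizability, and its dependence on $\varepsilon$ and $H$ is much worse than that of Stochastic FPI. Our results do not settle the optimal dependence on $\varepsilon$.

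## 7 Conclusion

Under linear $Q^\pi$ realizability with stochastic transitions, no learner achieves linear dependence on the dimension together with logarithmic dependence on concentrability at all horizons. At horizon two, with fixed accuracy, polynomial radius and features revealed on visit, the cost of concentrability is its cube root, up to a cap of $\sqrt d$. The lower bound hides a linear signal behind decoy states, and the matching algorithm bounds the third moment of what such states can hide.
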